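\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\bK}{\mathbf K}
\newcommand{\bA}{\mathbf A}
\newcommand{\bE}{\mathbf E}
\newcommand{\bH}{\mathbf H}
\newcommand{\bG}{\mathbf G}
\newcommand{\bL}{\mathbf L}
\newcommand{\bD}{\mathbf D}
\newcommand{\bM}{\mathbf M}
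\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Distributional Limits\\ for Eigenvalues of Graphon Kernel Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Aalipur's limit theorem for the sample eigenvalue
attached to a simple nonzero eigenvalue of a bounded measurable kernel. The
limit is Gaussian when the squared eigenfunction is not constant, and a weighted
chi-square series when it is.

The idea is to sample the resolvent kernel at the same points as the kernel
itself. The resulting matrix is an approximate inverse, whose error is bounded
by one second-moment count. It isolates the eigenvalue and expresses it as an
i.i.d.\ sum plus a single canonical U-statistic and a constant, with remainder
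$O_p(n^{-1/2})$. Both limit laws follow from this formula. The same argument
applies to the adjacency matrix and gives the order-one correction caused by edge
noise. We need no finite-rank approximation of the matrix, no Schur complement,
and no matrix concentration inequality.
\end{abstract}

\section{Introduction}

Many procedures for network data and for clustering start from a few eigenvalues
of a matrix sampled from a kernel, so their accuracy depends on how those
eigenvalues fluctuate. \citet{kg} proved that the sampled spectrum converges to
that of the integral operator, and obtained Gaussian limits under additional
conditions on the eigenvalues and eigenfunctions. For positive semidefinite
kernels one can pass to a covariance operator on a reproducing kernel Hilbert
space; see \citet{bp} and \citet{sw} for recent expansions and concentration
bounds obtained in this way. A graphon \citep{lovasz}, however, may be indefinite
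and discontinuous, and its operator need not be of trace class.

\citet[Theorems 2.1--2.2]{ch} found that the largest eigenvalue of a matrix
sampled from a Lipschitz kernel has either a Gaussian or a weighted chi-square
limit, and they computed the effect of Bernoulli edge noise.
\citet[Theorems 3.3 and 3.5]{aalipur} extended these results to every simple
nonzero eigenvalue of a bounded measurable kernel. His is the only earlier proof
that we know in this generality. In the degenerate case both papers start from an
exact equation containing a random resolvent, evaluated at the unknown sample
eigenvalue. They analyze it on finitely many modes and then remove the truncation
by an iterated limit.

This paper proves the same theorems, under the same hypotheses, by a shorter
route. We invert at the population level, where the inverse is described by a
bounded kernel $G$, and only afterwards sample. Multiplying two sampled kernels
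is Monte Carlo integration, so the equation satisfied by $G$ survives sampling up
to an error made of centered terms. A second-moment bound on this error yields
both the spectral gap and an explicit expansion of the eigenvalue. The expansion
is the same in the two regimes, and it sharpens the limit theorem by giving a
remainder of order $n^{-1/2}$. No result from the papers above is used.

Several ingredients are borrowed. Splitting off the target mode as a rank-one
term is the first step of \citet{ch}. Building an approximate inverse of a
discretized integral equation from the exact inverse is classical in the analysis
of the Nystr\"om method \citep{brakhage,anselone}, a theory that \citet{lbb}
applied to randomly sampled continuous kernels. Passing from a trial vector to an
eigenvalue is an argument of Kato--Temple type \citep{kato}. It is used with an
uncorrected trial vector in Aalipur's non-degenerate case, and expansions about a
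nearly exact eigenvector of a random matrix go back to \citet{fk}. Our count is
the usual one for moments of V-statistics \citep[Chapter 6]{serfling}. What we add
is the choice of the sampled resolvent kernel, which lets these elementary tools
prove the whole theorem.

Section~\ref{sec:prelim} fixes the model and constructs $G$.
Section~\ref{sec:main} contains the statements and the plan of the proof.
Section~\ref{sec:examples} evaluates the expansion in two models, and
Section~\ref{sec:discussion} compares the argument with the earlier one. The proof
is in Section~\ref{sec:proof}. The appendices treat the width of the spectral gap,
a textbook limit theorem for U-statistics, and the adjacency matrix.

\section{Preliminaries}
\label{sec:prelim}

Let $W:[0,1]^2\to\mathbb R$ be bounded, symmetric and measurable, and let
$U,U_1,U_2,\dots$ be independent and uniform on $[0,1]$. The kernel matrix and
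the integral operator are
\[
(\bK_n)_{ij}=W(U_i,U_j)\,1_{i\ne j},\qquad
(T_Wf)(x)=\int_0^1W(x,y)f(y)\,dy .
\]
Changing $W$ on a null set leaves $\bK_n$ unchanged almost surely, so we take $W$
to be Borel, bounded and symmetric everywhere. If $0\le W\le1$, the adjacency
matrix $\bA_n$ is the symmetric matrix with zero diagonal whose entries above the
diagonal are, given $\mathcal U_n=\sigma(U_1,\dots,U_n)$, independent Bernoulli
variables with means $W(U_i,U_j)$.

We write $\ip\cdot\cdot$ for the inner product of $L^2[0,1]$, $\norm\cdot$ for the
Euclidean and operator norms, and $\norm\cdot_F$ for the Frobenius norm. For a
kernel $F$ we put $F_x=F(x,\cdot)$. ``With high probability'' means with
probability tending to one.

List the nonzero eigenvalues of $T_W$, with multiplicity, as $(\lambda_k)$, with
real orthonormal eigenfunctions $(\varphi_k)$. Then $\sum_k\lambda_k^2<\infty$.
Fix $r$ such that $\lambda_r$ is simple, and write
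\[
\lambda=\lambda_r,\qquad \phi=\varphi_r,\qquad \phi_i=\phi(U_i),\qquad
\gamma=\dist\bigl(\lambda,\spec(T_W)\setminus\{\lambda\}\bigr).
\]
Compactness of $T_W$ gives $\gamma>0$. We choose the version of $\phi$ for which
$\lambda\phi(x)=\ip{W_x}\phi$ at every $x$; it is bounded. Let $\lambda_r(\bK_n)$
be the eigenvalue of $\bK_n$ nearest to $n\lambda$ (the smaller one in a tie), and
define $\lambda_r(\bA_n)$ likewise. We shall see that with high probability it is
simple and at distance of order $n$ from the other eigenvalues. It is therefore
the isolated branch considered by \citet{aalipur}.

Now remove the target mode by setting
\[
H(x,y)=W(x,y)-\lambda\phi(x)\phi(y).
\]
Since $\lambda$ is simple, $\spec(T_H)=\spec(T_W)\setminus\{\lambda\}$. Hence
$R=(\lambda I-T_H)^{-1}$ exists, is self-adjoint, and has norm $1/\gamma$. At every
point of the square, including the diagonal, define
\begin{equation}\label{eq:GL}
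L(x,y)=\ip{H_x}{RH_y},\qquad G(x,y)=\frac{H(x,y)+L(x,y)}{\lambda}.
\end{equation}
These kernels are symmetric and measurable, and they are bounded by the
Cauchy--Schwarz inequality. In $L^2$ we have $L_y=T_HRH_y=\lambda RH_y-H_y$, that
is, $G_y=RH_y$. As $H_x\perp\phi$ and $R\phi=\phi/\lambda$, it follows that for all
$x,y$
\begin{equation}\label{eq:population}
\ip{H_x}{G_y}=L(x,y),\qquad
\ip{H_x}\phi=\ip{G_x}\phi=\ip{L_x}\phi=0 .
\end{equation}
Also $T_G=T_HR$, so $G$ is, up to normalization, the Fredholm resolvent kernel of
$H$. In particular
\begin{equation}\label{eq:spectral}
G=\sum_{k\ne r}\frac{\lambda_k}{\lambda-\lambda_k}\,\varphi_k\otimes\varphi_k,
\qquad
\int L(x,x)\,dx=\iint HG=\sum_{k\ne r}\frac{\lambda_k^2}{\lambda-\lambda_k}=:C_r .
\end{equation}
Because $|\lambda-\lambda_k|\ge\gamma$, the first series converges in
$L^2([0,1]^2)$ and the second converges absolutely.

\section{Main Results}
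\label{sec:main}

The hypotheses are those already made above.

\begin{assumption}\label{ass}
The kernel $W\in L^\infty([0,1]^2)$ is symmetric, and $\lambda_r$ is a simple
nonzero eigenvalue of $T_W$.
\end{assumption}

\begin{theorem}[Fluctuation dichotomy; Theorem 3.3 of \citealp{aalipur}]
\label{thm:main}
Let Assumption~\ref{ass} hold and put $\sigma_r^2=\Var(\varphi_r(U)^2)$.
\begin{enumerate}
\item \textbf{Non-degenerate case.} For $\sigma_r^2>0$,
\[
\sqrt n\left(\frac{\lambda_r(\bK_n)}{n-1}-\lambda_r\right)
\xrightarrow{d}\mathcal N(0,\lambda_r^2\sigma_r^2).
\]
\item \textbf{Degenerate case.} For $\sigma_r^2=0$, or equivalently
$\varphi_r^2=1$ almost everywhere,
\[
\lambda_r(\bK_n)-(n-1)\lambda_r-C_r\xrightarrow{d}
\zeta_r:=\sum_{k\ne r}\frac{\lambda_r\lambda_k}{\lambda_r-\lambda_k}(Z_k^2-1).
\]
Here $C_r$ is the absolutely convergent sum in \eqref{eq:spectral}, the $Z_k$ are
independent $\mathcal N(0,1)$ variables, and the series $\zeta_r$ converges both
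almost surely and in $L^2$.
\end{enumerate}
\end{theorem}

We deduce both cases from one formula. Put
\[
Q_n=\frac\lambda n\sum_{i\ne j}\phi_i\,G(U_i,U_j)\,\phi_j,\qquad
b_r=\int\phi(x)^2\bigl(L(x,x)-\lambda\phi(x)^2\bigr)\,dx .
\]

\begin{theorem}[Eigenvalue expansion]\label{thm:expansion}
Under Assumption~\ref{ass} there is $c>0$ such that, with high probability,
$\bK_n/n$ has exactly one eigenvalue in $(\lambda-c,\lambda+c)$, counted with
multiplicity. Moreover,
\begin{equation}\label{eq:expansion}
\lambda_r(\bK_n)=\lambda\sum_{i=1}^n\phi_i^2+Q_n+b_r+O_p(n^{-1/2}).
\end{equation}
\end{theorem}

\begin{remark}[The weights and the centering]
By \eqref{eq:spectral}, the weights in $\zeta_r$ are the nonzero eigenvalues of
the kernel $\lambda G$, and $C_r$ is the integral of $L$ along the diagonal.
\end{remark}

\subsection{Proof strategy}

Let $u=n^{-1/2}(\phi_i)_{i\le n}$ and write $\bK_n/n=\bH+\lambda uu^\T$. As a trial
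eigenvector, $u$ has a residual of order $n^{-1/2}$. This determines the eigenvalue
of $\bK_n/n$ up to order $n^{-1}$, which is just the size of the degenerate
fluctuation. We therefore need a better trial vector.

The population identity $(\lambda I-T_H)(I+T_G)=\lambda I$ has a sampled version
\[
(\lambda I-\bH)(I+\bG)=\lambda I-\bD ,
\]
in which $\bD$ is a matrix of Monte Carlo errors. We use it twice. Since $\bD$ is
small, $\bH$ has no eigenvalue near $\lambda$, so $\bK_n/n$ has at most one. Applied
to $u$, the identity shows that $w=(I+\bG)u$ is an approximate eigenvector, with
approximate eigenvalue $\lambda u^\T w$ and residual of order $n^{-1}$. Writing out
$n\lambda u^\T w$ gives \eqref{eq:expansion}.

\subsection{Implications for the adjacency matrix}

Suppose that $0\le W\le1$. Put $\bE_n=\bA_n-\bK_n$, $s=W(1-W)$, and
\[
\tau=\iint\phi(x)^2s(x,y)\,dx\,dy,\qquad
\nu=2\iint\phi(x)^2\phi(y)^2s(x,y)\,dx\,dy .
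\]
Let $v_n$ be a $\mathcal U_n$-measurable unit eigenvector for $\lambda_r(\bK_n)$.
The next result is Theorem 3.5 of \citet{aalipur}, with the remainder $o_p(1)$
improved to $O_p(n^{-1/2})$. It is proved in Appendix~C.

\begin{theorem}[Edge noise]\label{thm:edge}
Let Assumption~\ref{ass} hold, with $0\le W\le1$. With high probability,
$\lambda_r(\bA_n)$ is the only eigenvalue of $\bA_n$ within $\gamma n/4$ of
$\lambda_r(\bK_n)$. The difference $N_n=\lambda_r(\bA_n)-\lambda_r(\bK_n)$ satisfies
\begin{gather}
N_n=v_n^\T\bE_nv_n+\tau/\lambda+O_p(n^{-1/2}),\label{eq:edge}\\
\E[e^{\mathrm i\xi N_n}\mid\mathcal U_n]\xrightarrow{p}
\exp(\mathrm i\xi\tau/\lambda-\xi^2\nu/2)\qquad(\xi\in\mathbb R).\label{eq:chf}
\end{gather}
Whenever $\mathcal U_n$-measurable variables $Y_n$ converge in law to $Y$, the pair
$(Y_n,N_n)$ converges in law to $(Y,N)$, where $N\sim\mathcal N(\tau/\lambda,\nu)$
is independent of $Y$.
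\end{theorem}

\begin{corollary}[Adjacency eigenvalues]
Under the hypotheses of Theorem~\ref{thm:edge}, part 1 of Theorem~\ref{thm:main}
also holds for $\bA_n$. If $\sigma_r^2=0$ and $\bar s=\iint s$, then
\[
\lambda_r(\bA_n)-(n-1)\lambda_r-C_r\xrightarrow{d}
\zeta_r+\bar s/\lambda_r+\sqrt{2\bar s}\,Z_0,
\]
where $Z_0\sim\mathcal N(0,1)$ is independent of $\zeta_r$.
\end{corollary}

\begin{proof}
The first claim holds because $N_n=O_p(1)$. For the second, take
$Y_n=\lambda_r(\bK_n)-(n-1)\lambda_r-C_r$ and note that $\tau=\bar s$ and
$\nu=2\bar s$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Symmetric stochastic block model}

Take two blocks of measure $1/2$, with $W=p$ inside the blocks and $W=q$ between
them, where $0<q<p\le1$. The eigenvalue $\lambda_2=(p-q)/2$ has eigenfunction $\pm1$
on the two blocks. Our three kernels are constant:
\[
H=\frac{p+q}2,\qquad G=-\frac{p+q}{2q},\qquad L=-\frac{(p+q)^2}{4q}.
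\]
If $\Delta=\sum_i\phi_i$ is the difference of the sampled block sizes, then
\eqref{eq:expansion} reads
\[
\lambda_2(\bK_n)=n\lambda_2-p-\frac{p^2-q^2}{4q}\,\frac{\Delta^2}n+O_p(n^{-1/2}).
\]
This can be checked directly. With high probability the eigenvalue equals
$\frac12\bigl(pn-\sqrt{q^2n^2+(p^2-q^2)\Delta^2}\bigr)-p$, and expanding the square
root gives the same three terms.

\subsection{A H\"older kernel}

The kernel $W(x,y)=(xy)^\alpha$, $0<\alpha<1$, has rank one, with
$\lambda_1=1/(2\alpha+1)$ and $\phi(x)=\sqrt{2\alpha+1}\,x^\alpha$. Thus $H=G=L=0$
and
\[
\lambda_1(\bK_n)=\sum_{i=1}^nU_i^{2\alpha}-\frac{2\alpha+1}{4\alpha+1}+O_p(n^{-1/2}).
\]
The sum produces the Gaussian limit. The constant, which that limit does not see,
is the effect of deleting the diagonal.

\section{Discussion}
\label{sec:discussion}

The proof in \citet{aalipur} locates the eigenvalue by finite-rank truncation,
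convergence of Gram matrices and Weyl's inequality. It then treats the two regimes
separately. The degenerate regime requires a gap for a non-invariant compression,
a Schur formula, a residual tail identity, a resolvent estimate for each mode, and
a joint iterated limit for two dependent quadratic forms. Here all of these are
replaced by the identity \eqref{eq:key} and the count in Lemma~\ref{lem:count}. The
eigenfunctions other than $\phi$ play no part in the proof of
Theorem~\ref{thm:expansion}. They enter only through the classical limit law of the
scalar statistic $Q_n$. For the adjacency matrix, the earlier proof adds a second
perturbation argument based on the matrix Bernstein inequality, whereas we check
two conditional expectations and apply the same proof again.

Since \eqref{eq:expansion} holds on the original probability space, it also gives
joint laws. For finitely many simple nonzero eigenvalues, the multivariate central
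limit theorem shows that the statistics in part 1 of Theorem~\ref{thm:main} are
asymptotically jointly normal, with covariances
$\lambda_r\lambda_{r'}\Cov(\varphi_r(U)^2,\varphi_{r'}(U)^2)$. Our count uses the
boundedness of $W$, and we make no claim about unbounded kernels or sparse graphs.

\section{Proof of the main theorem}
\label{sec:proof}

For all $i,j\le n$, including $i=j$, define
\begin{equation}\label{eq:arrays}
h_{ij}=(\bK_n)_{ij}-\lambda\phi_i\phi_j,\qquad
\ell_{ij}=L(U_i,U_j),\qquad
g_{ij}=(h_{ij}+\ell_{ij})/\lambda .
\end{equation}
These arrays are symmetric and are bounded by a constant $B$ independent of $n$.
Their $(i,j)$ entries involve only the vertices $i$ and $j$. For $i\ne j$ we have
$h_{ij}=H(U_i,U_j)$ and $g_{ij}=G(U_i,U_j)$. If $\E_k$ denotes integration over
$U_k$ alone, then \eqref{eq:population} gives
\begin{align}
\E_k[h_{ik}g_{kj}]&=\ell_{ij}&&(k\notin\{i,j\},\ i=j\text{ allowed}),\label{eq:c1}\\
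\E_j[h_{ij}\phi_j]=\E_j[g_{ij}\phi_j]=\E_j[\ell_{ij}\phi_j]&=0&&(j\ne i).\label{eq:c2}
\end{align}
Let $\bH,\bL,\bG$ be the matrices with entries $h_{ij}/n$, $\ell_{ij}/n$,
$g_{ij}/n$, and put
\[
u=n^{-1/2}(\phi_i)_{i\le n},\qquad
\bM=\bK_n/n=\bH+\lambda uu^\T,\qquad \bD=\bH\bG-\bL .
\]
Since $\lambda\bG=\bH+\bL$, we have the exact identity
\begin{equation}\label{eq:key}
(\lambda I-\bH)(I+\bG)=\lambda I-\bD .
\end{equation}
The following lemma says that $\bD$ is small, and that each multiplication of
$\bG$ or $\bD$ by $u$ gains a factor $n^{-1/2}$.

\begin{lemma}[Second-moment count]\label{lem:count}
We have
\begin{align*}
\norm{\bG}&\le B,&\norm{\bG u}&=O_p(n^{-1/2}),&u^\T\bG u&=O_p(n^{-1}),\\
\norm{\bD}&=O_p(n^{-1/2}),&\norm{\bD u}&=O_p(n^{-1}),&u^\T\bD u&=O_p(n^{-3/2}).
\end{align*}
\end{lemma}

\begin{proof}
Clearly $\norm\bG\le\norm\bG_F\le B$. Put $d_{ikj}=h_{ik}g_{kj}-\ell_{ij}$. Then
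\begin{gather*}
(\bG u)_i=n^{-3/2}\sum_jg_{ij}\phi_j,\qquad
u^\T\bG u=n^{-2}\sum_{i,j}\phi_ig_{ij}\phi_j,\\
\bD_{ij}=n^{-2}\sum_kd_{ikj},\qquad
(\bD u)_i=n^{-5/2}\sum_{k,j}d_{ikj}\phi_j,\qquad
u^\T\bD u=n^{-3}\sum_{i,k,j}\phi_id_{ikj}\phi_j .
\end{gather*}
In each of these five sums, if a summation index has a value $a$ different from all
other indices of the term, then $\E_a$ annihilates that term. For the index $k$ this
is \eqref{eq:c1}. For $j$ it is \eqref{eq:c2}, and for $i$ it is \eqref{eq:c2}
together with symmetry.

Take one of the sums, with $m$ summation indices, and expand its square. A product
of two terms has mean zero unless each of its $2m$ summation indices equals another
summation index or a fixed index. In that case the summation indices take at most
$m$ values other than the fixed ones. So only $O(n^m)$ products contribute, and each
is bounded. Consequently, uniformly in the fixed indices, the two quantities in the
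first line have second moment $O(n^{-2})$, and the three in the second line have
second moment $O(n^{-3})$. Summing over the fixed indices gives
\[
\E\norm{\bG u}^2=O(n^{-1}),\qquad \E\norm\bD_F^2=O(n^{-1}),\qquad
\E\norm{\bD u}^2=O(n^{-2}).
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
\textbf{Step 1: at most one eigenvalue is near $\lambda$.}
With high probability $\norm\bD\le|\lambda|/2$. Then \eqref{eq:key} shows that
$\lambda I-\bH$ has the inverse $(I+\bG)(\lambda I-\bD)^{-1}$, of norm at most
$1/c$, where $c=|\lambda|/(2+2B)$. Hence
\[
\norm{(\bM-\lambda I)x}=\norm{(\bH-\lambda I)x}\ge c\norm x\qquad\text{for all }x\perp u .
\]
The span of two orthogonal eigenvectors of $\bM$ contains a nonzero $x\perp u$, so
their eigenvalues cannot both lie in $(\lambda-c,\lambda+c)$.

\textbf{Step 2: a trial eigenpair.}
Put $w=u+\bG u$ and $\theta=\lambda u^\T w$. Applying \eqref{eq:key} to $u$ gives
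$\bH w=\lambda\bG u+\bD u$. As $\bM w=\bH w+\theta u$, the residual is
\[
\rho:=(\bM-\theta I)w=\bD u+(\lambda-\theta)\bG u .
\]
Chebyshev's inequality gives $\norm u^2=1+O_p(n^{-1/2})$. By
Lemma~\ref{lem:count}, therefore, $\norm w\xrightarrow{p}1$,
$\theta-\lambda=O_p(n^{-1/2})$, and
\begin{equation}\label{eq:residual}
\norm\rho=O_p(n^{-1}),\qquad u^\T\rho=O_p(n^{-3/2}).
\end{equation}

\textbf{Step 3: the true eigenvalue.}
Being symmetric, $\bM$ has an eigenvalue $t$ within $\norm\rho/\norm w$ of
$\theta$. By Step 1, with high probability $t$ is its only eigenvalue in
$(\lambda-c,\lambda+c)$, so that $nt=\lambda_r(\bK_n)$, and all other eigenvalues are
at least $c/2$ away from $\theta$. Let $v$ be the orthogonal projection of $w$ on the
eigenspace of $t$. The decomposition
\[
\rho=(t-\theta)v+(\bM-\theta I)(w-v)
\]
is orthogonal. Thus $\norm{w-v}\le2\norm\rho/c$, and so
\begin{equation}\label{eq:vector}
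\norm{v-u}\le\norm{v-w}+\norm{\bG u}=O_p(n^{-1/2}).
\end{equation}
Taking the inner product of the decomposition with $v$, and using
\eqref{eq:residual} and \eqref{eq:vector}, we get
\[
(t-\theta)\norm v^2=u^\T\rho+(v-u)^\T\rho=O_p(n^{-3/2}).
\]
Since $\norm v\xrightarrow{p}1$, this says that $nt=n\theta+O_p(n^{-1/2})$, that is,
\begin{equation}\label{eq:theta}
\lambda_r(\bK_n)=\lambda\sum_i\phi_i^2+\frac\lambda n\sum_{i,j}\phi_ig_{ij}\phi_j
+O_p(n^{-1/2}).
\end{equation}
The terms with $i\ne j$ make up $Q_n$. Those with $i=j$ give the average of the
bounded i.i.d.\ variables $\phi_i^2(L(U_i,U_i)-\lambda\phi_i^2)$, which is
$b_r+O_p(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Case 1: $\sigma_r^2>0$.}
The second term in \eqref{eq:theta} is $n\lambda u^\T\bG u=O_p(1)$. Hence
\[
\lambda_r(\bK_n)-(n-1)\lambda=\lambda\sum_i(\phi_i^2-1)+O_p(1).
\]
Multiply by $\sqrt n/(n-1)$ and apply the central limit theorem.

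\textbf{Case 2: $\sigma_r^2=0$.}
As $\E\phi(U)^2=1$, this condition is equivalent to $\phi^2=1$ almost everywhere.
Then $\sum_i\phi_i^2=n$ almost surely, and $b_r=C_r-\lambda$ by
\eqref{eq:spectral}. So \eqref{eq:expansion} becomes
\[
\lambda_r(\bK_n)-(n-1)\lambda-C_r=Q_n+O_p(n^{-1/2}).
\]
By \eqref{eq:spectral} again, the kernel of $Q_n$ is
\[
\lambda\phi(x)G(x,y)\phi(y)=\sum_{k\ne r}\frac{\lambda\lambda_k}{\lambda-\lambda_k}
\psi_k(x)\psi_k(y),\qquad \psi_k=\phi\varphi_k .
\]
The $\psi_k$ are orthonormal because $\phi^2=1$, and they have mean zero because
$\varphi_k\perp\phi$. The coefficients are square-summable. The classical limit
theorem for canonical U-statistics, stated and proved as Lemma~\ref{lem:ustat}, gives
$Q_n\xrightarrow{d}\zeta_r$ and the convergence of the series.
\end{proof}

\appendix

\refstepcounter{section}
\section*{Appendix A: Width of the Spectral Gap}

The constant $c$ in Theorem~\ref{thm:expansion} can be any number in $(0,\gamma)$.
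This is not needed for Theorem~\ref{thm:main}. We use it only to obtain the
particular window $\gamma n/4$ in Theorem~\ref{thm:edge}.

\begin{lemma}\label{lem:window}
Let $0<\delta<\gamma$. With high probability, $\bM$ has exactly one eigenvalue in
$J=[\lambda-\delta,\lambda+\delta]$, counted with multiplicity.
\end{lemma}

\begin{proof}
Every $z\in J$ is at distance at least $\gamma-\delta$ from $\spec(T_H)$, which
contains $0$. Keep $H$ and $h_{ij}$, and replace $\lambda$ by $z$ in the definitions
of $R,L,G,\ell_{ij},g_{ij}$. The new arrays satisfy \eqref{eq:c1} and \eqref{eq:c2}
and are bounded uniformly in $z\in J$, and \eqref{eq:key} holds with $z$ in place of
$\lambda$. As in Step 1, there is then a constant $c'>0$ such that, for each fixed
$z\in J$, with high probability $\bH$ has no eigenvalue in $(z-c',z+c')$. Finitely
many of these intervals cover $J$. Hence, with high probability,
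$\norm{(\bM-\lambda I)x}>\delta\norm x$ for all nonzero $x\perp u$. This allows at
most one eigenvalue of $\bM$ in $J$, and Step 3 provides one.
\end{proof}

\refstepcounter{section}
\section*{Appendix B: Canonical U-Statistics}

The following result is classical; see \citet{gregory} and
\citet[Section 5.5.2]{serfling}. We include its usual proof.

\begin{lemma}\label{lem:ustat}
Let $(\psi_k)$ be a finite or countable orthonormal family in $L^2[0,1]$ with
$\int\psi_k=0$. Let $\sum_ka_k^2<\infty$ and $F=\sum_ka_k\psi_k\otimes\psi_k$. Then
\[
\frac1n\sum_{i\ne j}F(U_i,U_j)\xrightarrow{d}\sum_ka_k(Z_k^2-1),
\]
and the series on the right converges almost surely and in $L^2$.
\end{lemma}

\begin{proof}
The series has independent centered terms with summable variances $2a_k^2$, so it
converges in both senses. If only the modes $k\le m$ are kept, the left side is
\[
\sum_{k\le m}a_k\biggl[\Bigl(n^{-1/2}\sum_i\psi_k(U_i)\Bigr)^2
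-\frac1n\sum_i\psi_k(U_i)^2\biggr].
\]
This tends in law to $\sum_{k\le m}a_k(Z_k^2-1)$, by the multivariate central limit
theorem and the law of large numbers. The discarded kernel integrates to zero in
each variable, so its values at distinct unordered pairs $\{i,j\}$ are uncorrelated.
On both sides, the discarded part therefore has second moment at most
$2\sum_{k>m}a_k^2$, for every $n$. Let $m\to\infty$.
\end{proof}

\refstepcounter{section}
\section*{Appendix C: Edge Noise}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Write $\varepsilon_{ij}=(\bE_n)_{ij}$ and $s_i=\int s(U_i,y)\,dy$. Replace the arrays
\eqref{eq:arrays} by
\[
\hat h_{ij}=h_{ij}+\varepsilon_{ij},\qquad
\hat\ell_{ij}=\ell_{ij}+1_{i=j}\,s_i/\lambda,\qquad
\hat g_{ij}=(\hat h_{ij}+\hat\ell_{ij})/\lambda .
\]
They are bounded and symmetric, and their $(i,j)$ entries are functions of
$U_i,U_j,(\bA_n)_{ij}$. Let $\E_k$ now be conditional expectation given all $U_i$ and
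$(\bA_n)_{ij}$ with $i,j\ne k$. Under this conditioning $U_k$ is uniform. Given $U_k$
as well, the $\varepsilon_{ik}$, $i\ne k$, are independent and centered, with
variances $s(U_i,U_k)$. For $k\notin\{i,j\}$ it follows that
\[
\E_k[\hat h_{ik}\hat g_{kj}]
=\ell_{ij}+\lambda^{-1}\E_k[\varepsilon_{ik}\varepsilon_{kj}]=\hat\ell_{ij},
\qquad \E_k[\varepsilon_{ik}\phi_k]=0 .
\]
So the new arrays satisfy \eqref{eq:c1} and \eqref{eq:c2}. No other property of the
arrays was used to derive \eqref{eq:theta}, which therefore holds for $\bA_n$ with
$\hat g$ in place of $g$. The proof of Lemma~\ref{lem:window} also applies to
$\bA_n/n$, with $s_i/z$ in place of $s_i/\lambda$. Taking $\delta=\gamma/2$ there
gives the first assertion, since $\lambda_r(\bK_n)/n$ and $\lambda_r(\bA_n)/n$ both
tend to $\lambda$ in probability.

Subtracting the two versions of \eqref{eq:theta}, we obtain
\begin{equation}\label{eq:edge-u}
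N_n=u^\T\bE_nu+\frac1{\lambda n}\sum_i\phi_i^2s_i+O_p(n^{-1/2})
=u^\T\bE_nu+\frac\tau\lambda+O_p(n^{-1/2}).
\end{equation}
With high probability $v_n=\pm v/\norm v$, where $v$ is the vector of Step 3 for
$\bK_n$. By \eqref{eq:vector}, the matrix $P=v_nv_n^\T-uu^\T$ then satisfies
$\norm P_F=O_p(n^{-1/2})$. Given $\mathcal U_n$, the difference
$v_n^\T\bE_nv_n-u^\T\bE_nu=2\sum_{i<j}P_{ij}\varepsilon_{ij}$ has second moment at most
$\norm P_F^2/2$. It is thus $O_p(n^{-1/2})$, which proves \eqref{eq:edge}.

Given $\mathcal U_n$, the variable
$u^\T\bE_nu=\frac2n\sum_{i<j}\phi_i\phi_j\varepsilon_{ij}$ is a sum of independent
centered terms that are uniformly $O(1/n)$. Its conditional variance
$4n^{-2}\sum_{i<j}\phi_i^2\phi_j^2s(U_i,U_j)$ tends to $\nu$ almost surely, by the
strong law for U-statistics. By Lindeberg's theorem, or by Chebyshev's inequality if
$\nu=0$, its conditional characteristic function tends to $e^{-\xi^2\nu/2}$ almost
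surely. The remainder in \eqref{eq:edge-u} changes a conditional characteristic
function by $o(1)$ in $L^1$. Hence \eqref{eq:chf} holds, even in $L^1$. Finally,
multiply \eqref{eq:chf} by $e^{\mathrm i\eta Y_n}$ and take expectations. The joint
characteristic function of $(Y_n,N_n)$ converges to the product of those of $Y$
and $N$.
\end{proof}

\end{document}
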